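# The number of arcs that must be read to find β-optimal node potentials

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Minty-out-of-kilter algorithm for the min-cost flow problem computes β-optimal node potentials for decreasing values of β. We ask how many arcs must be inspected to find such potentials. A connected directed graph with $n$ nodes and no loops or parallel arcs is given, together with a bound $\psi$ on the absolute arc bounds. The cost and bounds of an arc are unknown until the arc is read. We prove that, for $0<\varepsilon\le 1/256$ and failure probability $0<\rho\le 1/3$, the worst-case number of reads needed to find $\varepsilon\psi$-optimal potentials of a feasible network is
$$\Theta\Big(\sum_{i}\min\{\deg(i),\ \varepsilon^{-2}\log(n/\rho)\}\Big)$$
on every such graph. Thus, although β-optimality is a condition on all cuts, the answer depends, up to absolute constants, only on the degrees. Our algorithm solves a sample of the network with randomly perturbed supplies. When the network is infeasible, it finds the least uniform relaxation of the bounds to within $\varepsilon\psi$.

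**Keywords:** network flows, the minimum cost flow problem, out-of-kilter algorithm, query complexity, Lewis weights

## 1. Introduction

The out-of-kilter method (see Fulkerson, 1961, and Minty, 1960) measures, on each arc, how far a flow is from satisfying complementary slackness with given node potentials. Following Ervolina and McCormick (1993), the potentials are called β-optimal if some circulation makes all these distances at most β. The Minty-out-of-kilter (MOK) algorithm of Ghiyasvand (2014) halves β in each phase. On an infeasible network, it uses the last value reached to suggest a repair of the bounds.

The two ends of this process are well understood. If all arc bounds lie in $[-\psi,\psi]$, then all potentials are ψ-optimal, so no arc has to be inspected. If the $m$ arcs have integer bounds and $\beta<1/m$, then β-optimal potentials are exactly optimal. It is natural to ask how much of the network must be inspected between these ends. The MOK algorithm reads every arc in its first phase, and modern fast algorithms, such as that of Chen et al. (2022), also read the whole input.

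Sampling is the obvious tool, since β-optimality is a cut condition and a sample can preserve the sizes of all cuts (see Benczúr and Karger, 1996). The difficulty is that the cut values depend on the potentials, and the potentials depend on the sample. Chen and Dereziński (2021) and Parulekar, Parulekar and Price (2021) handle a related dependence in $\ell_1$ regression, but their guarantee on the objective value does not imply β-optimality for any $\beta<\psi$. Areces, Duchi and Sommers (2026) control subgradients by a random linear perturbation. Their bound is Euclidean, and on a complete graph it would call for more samples than there are arcs.

In this paper, we determine the number of reads for each graph, up to absolute constants. Let the graph be connected, with no loops or parallel arcs. For an accuracy ε and a failure probability $\rho\le1/3$, put
$$k=\varepsilon^{-2}\ln(n/\rho),\qquad \mu_i=\min\{\deg(i),k\},\qquad M=\sum_i\mu_i. \tag{1}$$
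Let $\delta^*$ be the least amount by which all bounds must be relaxed to make the network feasible. For $0<\varepsilon\le1$, we give an algorithm that reads $O(M)$ arcs and returns $(\delta^*+\varepsilon\psi)$-optimal potentials with probability at least $1-\rho$. The costs are arbitrary real numbers, and the arcs are chosen before any of them is read. The algorithm returns potentials only, not a flow. We call it the sample-and-perturb algorithm or *SP algorithm*. For $\varepsilon\le1/256$, we show that every algorithm needs $\Omega(M)$ reads on the same graph, even if it is adaptive and the network is known to be feasible.

The remainder of the paper has four sections. Section 2 gives notation and the results that we quote. The SP algorithm is presented in Section 3, and the lower bound in Section 4. Section 5 extends the algorithm to linear programs with bounded variables and compares it with earlier methods. We have not tried to optimize the constants.

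## 2. Preliminaries

### 2.1. Notation and definitions

Let $D=(N,A)$ be a directed graph with $n\ge2$ nodes and $m$ arcs, where $A$ is a set of ordered pairs of distinct nodes. Both $(i,j)$ and $(j,i)$ may be present. We assume that $D$ is connected when directions are ignored. The number of arcs entering or leaving $i$ is $\deg(i)$.

Put $d=n-1$ and fix the potential of one node at zero. For $e=(i,j)$, let $a_e\in\mathbb R^d$ be the vector with $a_e\cdot\pi=\pi_i-\pi_j$ for all potentials π. These vectors are nonzero and span $\mathbb R^d$. A vector $x\in\mathbb R^A$ is a *circulation* if $\sum_e x_ea_e=0$.

### 2.2. The minimum cost flow problem and β-optimality

A *network* on $D$ gives each arc a real cost $c_e$ and bounds $-\psi\le l_e\le u_e\le\psi$. The minimum cost flow problem is to minimize $\sum_e c_ex_e$ over the circulations with $l\le x\le u$. The reduced cost of $e$ is $c_e^\pi=c_e-a_e\cdot\pi$, and $e$ is *tight* if $c^\pi_e=0$. The flow values that put $e$ in kilter form the set
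$$K_e(\pi)=\begin{cases}\{l_e\},&c_e^\pi>0,\\ [l_e,u_e],&c_e^\pi=0,\\ \{u_e\},&c_e^\pi<0.\end{cases}$$
The potentials π are *β-optimal* if there is a circulation $x$ with $\operatorname{dist}(x_e,K_e(\pi))\le\beta$ for every arc. By complementary slackness, the 0-optimal potentials are the optimal dual solutions.

Let $\delta^*$ be the least $\delta\ge0$ for which some circulation satisfies $l_e-\delta\le x_e\le u_e+\delta$ for all $e$. This and other measures of infeasibility are studied by McCormick (1997). The zero circulation shows that $\delta^*\le\psi$.

**LEMMA 1**

**(a)** *β-optimal potentials exist if and only if $\beta\ge\delta^*$.*

**(b)** *If π is β-optimal, then each bound can be changed by at most β so that the network is feasible and π is optimal.*

**PROOF** The condition in (a) is necessary because $K_e(\pi)\subseteq[l_e,u_e]$. It is sufficient because optimal potentials of the network relaxed by $\delta^*$ are $\delta^*$-optimal. For (b), take the circulation $x$ of the definition, choose $|s_e|\le\beta$ with $x_e-s_e\in K_e(\pi)$, and add $s_e$ to both bounds of $e$. □

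An algorithm is given $D,\psi,\varepsilon$ and ρ. *Reading* the arc $e$ reveals $(l_e,u_e,c_e)$. Let $Q(D,\varepsilon,\rho)$ be the least $Q$ for which some randomized, possibly adaptive, algorithm does the following on every network on $D$: it reads at most $Q$ arcs, and it returns $(\delta^*+\varepsilon\psi)$-optimal potentials with probability at least $1-\rho$. Only reads are counted, and exact real arithmetic is allowed. From now on, we scale the flows so that $\psi=1$.

### 2.3. Lewis weights and the contraction principle

**THEOREM 1** (Lewis, 1978; Cohen and Peng, 2015). *For nonzero vectors $a_e$ spanning $\mathbb R^d$, there are positive numbers $\tau_e$, the $\ell_1$ Lewis weights, such that $a_e^TG^{-1}a_e=\tau_e^2$, where $G=\sum_e a_ea_e^T/\tau_e$. They can be approximated within any fixed factor greater than 1 in polynomial time.*

The vectors $v_e=G^{-1/2}a_e/\sqrt{\tau_e}$ satisfy $\sum_e v_ev_e^T=I$ and $v_e^Tv_e=\tau_e$. Hence, for $F\subseteq A$, the trace $\sum_{e\in F}\tau_e$ of $\sum_{e\in F}v_ev_e^T$ is at most its rank. Fix numbers $q_e$ with $2\tau_e\le q_e\le4\tau_e$, and let $G_q=\sum_e a_ea_e^T/q_e$. Since $G_q\succeq G/4$, we have
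$$a_e^TG_q^{-1}a_e\le q_e^2,\qquad \sum_{e\in F}q_e\le4\dim\operatorname{span}\{a_e:e\in F\}\le 4d. \tag{2}$$

**THEOREM 2** (Ledoux and Talagrand, 1991, a case of Theorem 4.12). *Let $Y\subset\mathbb R^A$ be bounded, let $\Phi:\mathbb R_+\to\mathbb R_+$ be convex and increasing, and let $\sigma_e$ be independent uniform signs. Then*
$$E\,\Phi\Big(\tfrac12\sup_{y\in Y}\Big|\sum_e\sigma_e|y_e|\Big|\Big)\le E\,\Phi\Big(\sup_{y\in Y}\Big|\sum_e\sigma_ey_e\Big|\Big).$$

## 3. The SP algorithm

Let $0<\varepsilon\le1$ and $0<\rho\le1/3$. Put
$$\gamma=\frac\varepsilon3,\qquad t=\frac\gamma{23},\qquad \kappa=\frac{t^2}{32\ln(80d/\rho)},\qquad p_e=\frac{q_e}\kappa,\qquad L=\sum_e\frac{a_ea_e^T}{p_e}.$$
Since $L=\kappa G_q$, (2) gives
$$a_e^TL^{-1}a_e\le\kappa p_e^2. \tag{3}$$
The algorithm draws independent Poisson variables $\nu_e$ with means $p_e$ and sets $w_e=\nu_e/p_e$. Independently, it draws a normal vector $\xi\in\mathbb R^d$ with mean zero and covariance $L$.

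**DEFINITION 1** *For $0\le\delta\le2$, the δ-sample problem is*
$$\min\sum_ec_ey_e\quad\text{s.t.}\quad\sum_ey_ea_e=\xi,\qquad w_e(l_e-\delta)\le y_e\le w_e(u_e+\delta),\quad e\in A.$$

This is a minimum cost flow problem with supplies ξ, and it involves only the arcs with $\nu_e>0$. Let $K_e^\delta(\pi)$ be defined like $K_e(\pi)$, with the bounds $l_e-\delta$ and $u_e+\delta$. Its elements lie in $[-3,3]$ and within distance δ of $K_e(\pi)$. By complementary slackness, π is optimal for the δ-sample problem if and only if ξ belongs to
$$Z(\nu,\pi)=\Big\{\sum_ew_ef_ea_e:\ f_e\in K_e^\delta(\pi)\Big\}.$$

We must show that such a π has a nearly in-kilter circulation in the whole network. We obtain one by averaging over all the samples that lead to the same π. The perturbation ξ ensures that, in this average, the weights of the arcs are close to 1.

Random linear perturbations come from private learning (see Chaudhuri, Monteleoni and Sarwate, 2011) and were applied to stationarity by Areces et al. (2026). Conditioning on the output of an algorithm is used by Jung et al. (2020). Lemmas 2 and 3 adapt the sampling argument of Talagrand (1990) and Cohen and Peng (2015). The main step is in Lemmas 5 and 6.

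**DEFINITION 2** *Let $B=\{z\in\mathbb R^d:\sum_e|a_e\cdot z|=1\}$. For $v\in\mathbb R^A$ and $b\in\mathbb R^d$, define*
$$\|v\|=\max_{z\in B}\sum_e|v_e||a_e\cdot z|,\qquad J(b)_e=\frac{a_e^TL^{-1}b}{p_e}.$$
*Also, let $\eta=J(\xi)$ and $\Delta=\max_{z\in B}\big|\sum_e(w_e-1)|a_e\cdot z|\big|$.*

The vector $J(b)$ is the electrical flow with supplies $b$ and resistances $p_e$. It satisfies $\sum_eJ(b)_ea_e=b$, so
$$|b\cdot z|\le\|J(b)\|\qquad\text{for }z\in B. \tag{4}$$

**LEMMA 2**

**(a)** *Let $s\ge 0$ and $\omega_e\ge0$. If $|b\cdot z|\le s\sum_e\omega_e|a_e\cdot z|$ for all $z\in B$, then $b=\sum_e\omega_er_ea_e$ for some $r$ with $|r_e|\le s$. In particular, for every $v$ there is an $r$ with $\sum_er_ea_e=\sum_ev_ea_e$ and $|r_e|\le\|v\|$.*

**(b)** *For $\lambda\ge0$, we have $\exp(\lambda\|v\|)\le\sum_eq_e\exp(\lambda|v_e|)$.*

**PROOF** The compact convex set $\{\sum_e\omega_er_ea_e:|r_e|\le s\}$ has support function $s\sum_e\omega_e|a_e\cdot z|$. This gives (a).

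For (b), let $z\in B$ and $h=(z^TG_qz)^{1/2}$. By (2) and the Cauchy–Schwarz inequality, $|a_e\cdot z|\le q_eh$. Hence $h^2=\sum_e(a_e\cdot z)^2/q_e\le h$, and so $|a_e\cdot z|\le q_e$. The numbers $|a_e\cdot z|$ sum to 1, so (b) follows from Jensen's inequality at the maximizing $z$. □

Call a nonnegative random variable $X$ *small* if
$$E\exp(\lambda X)\le8d\exp(8\lambda^2\kappa)\qquad\text{for }0\le\lambda\le1/(2\kappa).$$

**LEMMA 3**

**(a)** *Convex combinations and conditional expectations of small variables are small. If $X$ is small, then $P(X>t)\le\rho/10$.*

**(b)** *The variables $\|\eta\|$ and Δ are small. So is $\|J(\sum_e(w_e-1)x_ea_e)\|$, for each fixed $x\in[-2,2]^A$.*

**PROOF** The first claim of (a) follows from Jensen's inequality. Markov's inequality with $\lambda=t/(16\kappa)$ gives $P(X>t)\le8d\exp(-t^2/(32\kappa))=\rho/10$.

Now we prove (b). By Lemma 2(b) and (2), the norm of a random vector $v$ is small whenever
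$$E\exp(sv_e)\le\exp(8s^2\kappa)\qquad\text{for all }e\text{ and }|s|\le1/(2\kappa). \tag{5}$$
By (3), $\eta_e$ is a centered normal variable of variance at most κ. Thus η satisfies (5).

For arcs $e$ and $g$, put $h_{eg}=a_e^TL^{-1}a_g/(p_ep_g)$. By (3),
$$|h_{eg}|\le\kappa,\qquad \sum_gp_gh_{eg}^2=\frac{a_e^TL^{-1}a_e}{p_e^2}\le\kappa.$$
The vector $v=J(\sum_g(w_g-1)x_ga_g)$ has coordinates $v_e=\sum_g(\nu_g-p_g)x_gh_{eg}$. For $|y|\le1$, we have
$$E\exp(y(\nu_g-p_g))=\exp\big(p_g(\exp(y)-1-y)\big)\le\exp(p_gy^2).$$
Therefore,
$$E\exp(sv_e)\le\exp(4s^2\kappa)\qquad\text{for }|s|\le1/(2\kappa), \tag{6}$$
and $\|v\|$ is small.

Finally, let $w'$ be an independent copy of $w$. The differences $w_e-w_e'$ are independent and symmetric, so they are distributed as $\sigma_e|w_e-w'_e|$. Jensen's inequality, Theorem 2 with $\Phi(y)=\exp(2\lambda y)$, and (4) give
$$\begin{aligned}E\exp(\lambda\Delta)&\le E\exp\Big(\lambda\max_{z\in B}\Big|\sum_e(w_e-w_e')|a_e\cdot z|\Big|\Big)\\&\le E\exp\Big(2\lambda\max_{z\in B}\Big|\sum_e(w_e-w_e')\,a_e\cdot z\Big|\Big)\le E\exp(\lambda\|v'\|),\end{aligned}$$
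where $v'=J(2\sum_e(w_e-w_e')a_e)$. The vector $v'$ is the difference of two independent vectors satisfying (6), so it satisfies (5). Hence Δ is small. □

In the next three lemmas, $\delta\in[0,2]$ is fixed. Let $V$ be the finite set of potentials π for which the vectors $a_e$ of the tight arcs span $\mathbb R^d$.

**LEMMA 4** *Almost surely, if the δ-sample problem is feasible, then its optimal potentials are unique and belong to $V$.*

**PROOF** A feasible sample problem has optimal potentials by linear programming duality. Fix ν. The set $Z(\nu,\pi)$ depends on π only through the signs of the reduced costs, so there are finitely many such sets. If $\pi\notin V$, then $Z(\nu,\pi)$ lies in a hyperplane.

Define
$$F(\pi)=\sum_ew_e\max\{f\,(a_e\cdot\pi-c_e):\ l_e-\delta\le f\le u_e+\delta\}.$$
The maximizers in the term of $e$ form the set $K_e^\delta(\pi)$. Hence $b\in Z(\nu,\pi)$ implies $F(\pi')\ge F(\pi)+b\cdot(\pi'-\pi)$. For distinct $\pi,\pi'\in V$, the set $Z(\nu,\pi)\cap Z(\nu,\pi')$ therefore lies in the hyperplane $b\cdot(\pi'-\pi)=F(\pi')-F(\pi)$. The vector ξ has a density and is independent of ν, so it almost surely avoids these finitely many hyperplanes. □

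Let Π be the optimal potentials of the δ-sample problem, with $\Pi=\bot$ if it is infeasible. For $\pi\in V$ with $P(\Pi=\pi)>0$, write $E_\pi$ for expectation given $\Pi=\pi$, and put $\bar w_e=E_\pi w_e$.

The output can reveal that an arc was sampled, for instance when the arc is tight. Thus $\bar w_e$ can be large. The next lemma gives a bound in the other direction, which is all that we need.

**LEMMA 5** *For every arc $e$, we have $\bar w_e\ge1-3E_\pi|\eta_e|-\frac92\kappa$.*

**PROOF** Choose $f\in K_e^\delta(\pi)$ and put $b=fa_e/p_e$. Let $\nu^+$ be ν with $\nu_e$ increased by 1. Since $K_e^\delta(\pi)$ is convex,
$$Z(\nu,\pi)+b\subseteq Z(\nu^+,\pi).$$
The Poisson distribution satisfies $E[\nu_eH(\nu)]=p_eE[H(\nu^+)]$ for every nonnegative function $H$. By Lemma 4, the events $\Pi=\pi$ and $\xi\in Z(\nu,\pi)$ agree almost surely. Hence
$$\begin{aligned}\bar w_e\,P(\Pi=\pi)&=P\big(\xi\in Z(\nu^+,\pi)\big)\ \ge\ P\big(\xi-b\in Z(\nu,\pi)\big)\\&=E\Big[\mathbf 1_{\{\Pi=\pi\}}\exp\big(-b^TL^{-1}\xi-\tfrac12b^TL^{-1}b\big)\Big],\end{aligned}$$
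where the last step translates the normal density. Here $b^TL^{-1}\xi=f\eta_e$ with $|f|\le3$, and $b^TL^{-1}b\le9\kappa$ by (3). The inequality $\exp(y)\ge1+y$ completes the proof. □

**LEMMA 6** *The probability that the δ-sample problem is feasible and Π is not $(\delta+\gamma)$-optimal for the given network is at most $\rho/10$.*

**PROOF** Fix $\pi\in V$ with $P(\Pi=\pi)>0$. On the event $\Pi=\pi$, every $z$ satisfies
$$\xi\cdot z\le\sum_ew_e\max_{f\in K_e^\delta(\pi)}f\,a_e\cdot z.$$
Taking expectations and comparing support functions, we obtain numbers $f_e\in K_e^\delta(\pi)$ with $E_\pi\xi=\sum_e\bar w_ef_ea_e$. Since $\xi=\sum_e\eta_ea_e$, it follows that
$$\sum_ef_ea_e=\sum_ev_ea_e,\qquad\text{where }v_e=E_\pi\eta_e+(1-\bar w_e)f_e. \tag{7}$$
Take $r$ for this $v$ as in Lemma 2(a). Then $f-r$ is a circulation, and $f_e-r_e$ is within $\delta+\|v\|$ of $K_e(\pi)$. Thus π is $(\delta+\|v\|)$-optimal.

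It remains to bound $\|v\|$. By Lemma 5,
$$|\bar w_e-1|=(\bar w_e-1)+2\max\{0,1-\bar w_e\}\le(\bar w_e-1)+6E_\pi|\eta_e|+9\kappa.$$
Multiply by $|a_e\cdot z|$, sum over $e$, and maximize over $z\in B$. This gives $\|\bar w-1\|\le E_\pi\Delta+6E_\pi\|\eta\|+9\kappa$. Hence
$$\|v\|\le E_\pi\|\eta\|+3\|\bar w-1\|\le22\,E_\pi X+27\kappa,\qquad\text{where }X=\frac{19\|\eta\|+3\Delta}{22}.$$
By Lemma 3, $E[X\mid\Pi]$ is small, so it exceeds $t$ with probability at most $\rho/10$. If $E_\pi X\le t$, then $\|v\|\le23t=\gamma$, because $27\kappa\le t$. □

**LEMMA 7** *For fixed δ with $\delta^*+\gamma\le\delta\le2$, the δ-sample problem is feasible with probability at least $1-3\rho/10$.*

**PROOF** Fix a circulation $x$ with $l_e-\delta^*\le x_e\le u_e+\delta^*$. Then $|x_e|\le2$. Put
$$b=\xi-\sum_ew_ex_ea_e=\xi-\sum_e(w_e-1)x_ea_e.$$
With probability at least $1-3\rho/10$, the three variables in Lemma 3(b) are at most $t$. In that case, (4) gives, for all $z\in B$,
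$$|b\cdot z|\le2t\le\gamma(1-t)\le\gamma\sum_ew_e|a_e\cdot z|.$$
By Lemma 2(a), $b=\sum_ew_er_ea_e$ with $|r_e|\le\gamma$. Then $y_e=w_e(x_e+r_e)$ is feasible. □

Algorithm 1 shows the whole procedure. We write $P_0=\sum_e\min\{1,p_e\}$.

> **Begin**
>
> 1. Compute $q$ and $p$ from the graph, and draw ν and ξ;
> 2. Let $R=\{e:\nu_e>0\}$. If $|R|>2P_0+\ln(10/\rho)$, then report failure and stop;
> 3. Read the arcs of $R$;
> 4. Let δ be the least multiple of γ in $[0,2]$ for which the δ-sample problem is feasible. If there is none, then report failure and stop;
> 5. Return optimal potentials π of the δ-sample problem, and $\beta=\delta+\gamma$;
>
> **End.**

**Algorithm 1.** The SP algorithm.

With binary search, Steps 4 and 5 need $O(\log(2/\varepsilon))$ maximum flow computations and one minimum cost flow computation, all on the arcs of $R$.

**THEOREM 3** *Let $0<\varepsilon\le1$ and $0<\rho\le1/3$. The SP algorithm reads $O(M)$ arcs, where $M$ is given by (1). With probability at least $1-\rho$, it returns a number β with $\delta^*\le\beta\le\delta^*+\varepsilon$ and β-optimal potentials.*

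**PROOF** The arcs belong to $R$ independently, with probabilities at most $\min\{1,p_e\}$. Thus $E\exp(|R|)\le\exp(2P_0)$, and Step 2 fails with probability at most $\rho/10$.

Apply Lemma 7 to the multiple of γ in $[\delta^*+\gamma,\delta^*+2\gamma)$. Apply Lemma 6 to each nonnegative multiple of γ in $I=[\delta^*-2\gamma,\delta^*+2\gamma)$. There are at most four of these, and they are less than 2. With probability at least $1-8\rho/10$, Step 2 succeeds and all these conclusions hold.

In that case, Step 4 finds some $\delta<\delta^*+2\gamma$. Suppose that $\delta<\delta^*-2\gamma$. Then the sample problem is also feasible for the multiple $\delta_0$ of γ in $[\delta^*-2\gamma,\delta^*-\gamma)$. Its optimal potentials are $(\delta_0+\gamma)$-optimal, which contradicts Lemma 1(a). Hence $\delta\in I$. Therefore π is β-optimal and $\beta<\delta^*+\varepsilon$. Lemma 1(a) gives $\beta\ge\delta^*$.

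Now we count the reads. Let $N'=\{i:\deg(i)>k\}$. If $N'$ is empty, then $|R|\le m\le M$. Otherwise, $\ln(10/\rho)\le2k\le2M$. The vectors of the arcs with both ends in $N'$ span a space of dimension at most $|N'|$. By (2) and $1/\kappa=O(k)$,
$$P_0\le\sum_{i\notin N'}\deg(i)+\frac{4|N'|}{\kappa}=O(M).\qquad\square$$

## 4. A matching lower bound on every graph

In this section, $0<\varepsilon\le1/256$ and $0<\rho\le1/3$. We consider an algorithm that reads at most $Q$ arcs. We assume only that it finds ε-optimal potentials, with probability at least $1-\rho$, on every feasible network on $D$ with bounds in $\{-1,0,1\}$. We run it on random networks. By fixing its random choices, we may assume each time that it is deterministic and succeeds on the random network with probability at least $1-\rho$.

**LEMMA 8** *We have $Q\ge n-1$.*

**PROOF** Let $\varphi_i$, $i\in N$, be independent standard normal variables. Give each arc $(i,j)$ the bounds $-1,1$ and the cost $\varphi_i-\varphi_j$.

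Suppose that π is ε-optimal with circulation $x$, and that $\pi-\varphi$ is not constant. Let $S$ be the set of nodes where $\pi-\varphi$ is largest. Arcs leaving $S$ have negative reduced cost, so $x_e\ge1-\varepsilon$ on them. Arcs entering $S$ have $x_e\le-1+\varepsilon$. The net flow out of $S$ is then positive, which is impossible. Hence a correct output satisfies $\pi_i-\pi_j=\varphi_i-\varphi_j$ for all $i,j$.

Fix a set $F$ of fewer than $n-1$ arcs, and nodes $i,j$ in different components of $(N,F)$. Given the costs on $F$, the difference $\varphi_i-\varphi_j$ is a nondegenerate normal variable. When the algorithm reads exactly $F$, its output is determined by these costs. So the probability that it reads exactly $F$ and succeeds is zero. Summing over $F$ proves the lemma. □

For larger $M$, we hide a biased coin at each of many nodes, as is usual in lower bounds for sampling. The next two lemmas show that this can be done in any graph, and that the potentials must predict the outcomes. Write $\mu(T)=\sum_{i\in T}\mu_i$, and call it the *mass* of $T$.

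**LEMMA 9** *If $M\ge10^8n$, then there are a set $T\subseteq N$ with $\mu(T)\ge M/32$ and disjoint arc sets $A_i$, $i\in T$, such that, for every $i\in T$:*

**(a)** *each arc of $A_i$ joins $i$ to a node $j\notin T$ with $\mu_j\ge\mu_i$;*

**(b)** *$\deg(i)\ge20000$ and $|A_i|\ge\deg(i)/16$;*

**(c)** *$\mu_i\le\sqrt{32M}$.*

**PROOF** Let the *owner* $o(e)$ of an arc be an end of smaller degree, with ties broken arbitrarily. The ratio $\mu_i/\deg(i)$ does not increase with the degree, so
$$M=\sum_{(i,j)\in A}\Big(\frac{\mu_i}{\deg(i)}+\frac{\mu_j}{\deg(j)}\Big)\le2\sum_e\frac{\mu_{o(e)}}{\deg(o(e))}.$$
Choose $T_0\subseteq N$ uniformly at random. For $i\in T_0$, let $A_i$ consist of the arcs owned by $i$ whose other end is outside $T_0$. Each arc is selected with probability $1/4$, so some choice of $T_0$ gives
$$\sum_{i\in T_0}\mu_i\frac{|A_i|}{\deg(i)}\ge\frac M8.$$
The nodes with $|A_i|<\deg(i)/16$ contribute at most $M/16$. Those with $\deg(i)<20000$ contribute at most $20000n\le M/32$. Let $T$ consist of the remaining nodes of $T_0$. Then $\mu(T)\ge M/32$, and (a) and (b) hold.

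At most two arcs join any two nodes. Hence each $i\in T$ has at least $\mu_i/32$ neighbours $j$ with $\mu_j\ge\mu_i$. This gives $M\ge\mu_i^2/32$, which is (c). □

Given bits $s_e\in\{0,1\}$ for the arcs of the sets $A_i$, define a network as follows.

- An arc of $A_i$ leaving $i$ has bounds $s_e-1$ and $s_e$.
- An arc of $A_i$ entering $i$ has bounds $-s_e$ and $1-s_e$.
- Every other arc has both bounds equal to zero.
- The costs are distinct powers of 2, fixed in advance.

Thus each $e\in A_i$ may carry between $s_e-1$ and $s_e$ units out of $i$. The zero circulation is feasible.

**LEMMA 10** *For each π there are intervals $I_i(\pi)$, $i\in T$, not depending on the bits, such that:*

**(a)** *if π is ε-optimal, then $\sum_{e\in A_i}s_e\in I_i(\pi)$ for every $i\in T$;*

**(b)** *the nodes for which $I_i(\pi)$ is longer than $128+2\varepsilon\deg(i)$ have mass at most $M/128$.*

**PROOF** Let $t_i$ be the number of tight arcs in $A_i$. An in-kilter arc $e\in A_i$ that is not tight carries $s_e$ or $s_e-1$ units out of $i$, and π determines which. A tight one carries $s_e$ minus a number in $[0,1]$. By Lemma 9(a), the other arcs at $i$ have zero bounds. Conservation at $i$, with an error of at most ε on each arc, confines $\sum_{e\in A_i}s_e$ to an interval determined by π, of length $t_i+2\varepsilon\deg(i)$. This gives (a).

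No cycle has signed cost zero, so the tight arcs form a forest. Root each tree and charge each tight arc to its end farther from the root. Each node is charged at most once. By Lemma 9(a), an arc of $A_i$ is charged to a node $j$ with $\mu_j\ge\mu_i$. Hence $\sum_{i\in T}\mu_it_i\le M$, which gives (b). □

**THEOREM 4** *Let $D$ be a connected directed graph with no loops or parallel arcs, let $0<\varepsilon\le1/256$, and let $0<\rho\le1/3$. Then*
$$Q(D,\varepsilon,\rho)=\Theta\Big(\sum_{i\in N}\min\{\deg(i),\ \varepsilon^{-2}\ln(n/\rho)\}\Big),$$
*with absolute constants. The lower bound holds even for feasible networks with bounds in $\{-1,0,1\}$.*

**PROOF** Theorem 3 gives the upper bound, and Lemma 8 gives the lower bound when $M<10^8n$. Suppose that $M\ge10^8n$ and $Q\le\alpha M/128$, where $\alpha=10^{-14}$. We derive a contradiction.

Put $\Lambda=\ln(n/\rho)>1$, and let $\varepsilon_i=32\varepsilon+2080/\deg(i)$ for $i\in T$. By Lemma 9(b),
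$$\varepsilon_i\le\frac14,\qquad \varepsilon_i^2\mu_i\le2048\,\varepsilon^2k+\frac{2\cdot2080^2}{\deg(i)}\le2500\Lambda. \tag{8}$$
Choose independent uniform signs $\theta_i$, $i\in T$. Given the signs, choose the bits independently, with $P(s_e=1)=\frac12+\theta_i\varepsilon_i$ for $e\in A_i$.

The *record* of a run is the list of arcs read and their data. It determines the output π. Conditioning on a record amounts to fixing the bits that were read. Hence, given the record, the groups $(\theta_i,(s_e)_{e\in A_i})$ remain independent. Call $i\in T$ *good* for a record if

1. $I_i(\pi)$ has length at most $128+2\varepsilon\deg(i)$,
2. at most $\alpha\mu_i$ arcs of $A_i$ were read, and
3. the conditional odds of $\theta_i=1$ lie between $\exp(-\Lambda/4)$ and $\exp(\Lambda/4)$.

We first show that there are usually many good nodes. The nodes violating condition 1 have mass at most $M/128$, by Lemma 10. The same holds for condition 2, by the assumption on $Q$.

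For condition 3, the distribution of the run is unchanged if the successive arcs read in $A_i$ receive the successive terms of a sequence of bits drawn in advance with bias $\theta_i\varepsilon_i$. Let $W_r$ be the number of ones minus the number of zeros among the first $r$ terms. After $r$ reads, the logarithm of the odds has absolute value
$$|W_r|\ln\frac{1+2\varepsilon_i}{1-2\varepsilon_i}\le5\varepsilon_i|W_r|.$$
Given $\theta_i$, the sequence $W_r-2\theta_i\varepsilon_ir$ is a martingale whose increments have variance at most 1. By Doob's $L^2$ inequality and (8),
$$E\max_{r\le\alpha\mu_i}5\varepsilon_i|W_r|\le10\Big(\alpha\varepsilon_i^2\mu_i+\sqrt{\alpha\varepsilon_i^2\mu_i}\Big)\le10^{-4}\Lambda.$$
So $i$ satisfies condition 2 but violates condition 3 with probability less than $1/1280$. By Markov's inequality, such nodes have mass at most $M/128$ with probability at least $0.9$. The good nodes then have mass at least $M/32-3M/128=M/128$. By Lemma 9(c), their number is at least
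$$\frac{M}{128\sqrt{32M}}\ge13\sqrt n.$$

Now fix a record and a good node $i$. Let $h\ge\deg(i)/32$ be the number of unread arcs of $A_i$, and let $Y$ be the sum of their bits. Each value of $\theta_i$ has conditional probability at least $\frac12\exp(-\Lambda/4)$. Given $\theta_i$, the variable $Y$ is binomial, and a median of a binomial variable lies between the floor and the ceiling of its mean (see Kaas and Buhrman, 1980). Therefore each of the events
$$Y>\tfrac h2+\varepsilon_ih-1,\qquad Y<\tfrac h2-\varepsilon_ih+1$$
has conditional probability at least $\frac14\exp(-\Lambda/4)=\frac14(\rho/n)^{1/4}$. A value of $Y$ in the first event and a value in the second differ by more than
$$2\varepsilon_ih-2\ge128+2\varepsilon\deg(i).$$
By condition 1, one of the two events forces $\sum_{e\in A_i}s_e\notin I_i(\pi)$. The output is then wrong, by Lemma 10(a).

Given the record, these failures are independent for different good nodes. Hence the algorithm fails with probability at least
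$$0.9\Big(1-\exp\big(-\tfrac{13}4\sqrt n\,(\rho/n)^{1/4}\big)\Big)\ge0.9\,(1-\exp(-3\rho))>\rho,$$
a contradiction. □

Letting ρ tend to zero shows that, for $\varepsilon\le1/256$, a deterministic algorithm needs $\Omega(m)$ reads on each such graph.

## 5. Comparison of the SP algorithm with earlier methods

We first compare it with the MOK algorithm. Consider feasible networks on a graph whose degrees all equal $r$, with $\rho=1/3$ and $\varepsilon\le1/256$. By Theorem 4, the fraction of the arcs that must be read is
$$\Theta\Big(\min\Big\{1,\ \frac{\log n}{r\varepsilon^2}\Big\}\Big).$$
Thus, when $r$ is much larger than $\log n$, the accuracy of the first $\frac12\log_2(r/\log n)-O(1)$ phases of the MOK algorithm can be reached from a small fraction of the arcs. Beyond that point, every algorithm must read a constant fraction. If the remaining arcs are read later, one maximum flow computation gives a circulation for the returned potentials, and the MOK algorithm can continue from this pair.

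For an infeasible network, Theorem 3 and Lemma 1 give repair information from the same $O(M)$ reads. Relaxing all bounds by the returned β restores feasibility, and no relaxation by less than $\beta-\varepsilon$ does. Moreover, the returned potentials are exactly optimal after some change of at most β in each bound.

For the comparison with sampling methods, we note that Section 3 uses the graph only to count the reads.

**THEOREM 5** *Let $a_e$ be known nonzero vectors spanning $\mathbb R^d$, and let $b^0\in\mathbb R^d$ be known. Suppose that the program*
$$\min\Big\{\sum_ec_ex_e:\ \sum_ex_ea_e=b^0,\ l\le x\le u\Big\}$$
*is feasible and has all bounds in $[-1,1]$. Let $0<\varepsilon\le1$ and $0<\rho\le1/3$. By reading $O(d\varepsilon^{-2}\log(d/\rho))$ triples $(l_e,u_e,c_e)$ nonadaptively, one can find π such that, with probability at least $1-\rho$, some $x$ satisfies $\sum_ex_ea_e=b^0$ and $\operatorname{dist}(x_e,K_e(\pi))\le\varepsilon$ for all $e$.*

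**PROOF** Use the right-hand side $b^0+\xi$ in Definition 1, replace $Z(\nu,\pi)$ by $Z(\nu,\pi)-b^0$, and replace circulations by solutions of $\sum_ex_ea_e=b^0$. The hyperplanes in Lemma 4 are translated, and (7) becomes $\sum_ef_ea_e=b^0+\sum_ev_ea_e$. In Lemma 7, the vector $b^0+\xi-\sum_ew_ex_ea_e$ again equals $\xi-\sum_e(w_e-1)x_ea_e$. The other steps are unchanged, with $\delta^*=0$. By (2), $P_0\le4d/\kappa$, which bounds the reads. □

**COROLLARY 1** *Let $a_e$ and ρ be as in Theorem 5, and let $0<\varepsilon<1$. From $O(d\varepsilon^{-2}\log(d/\rho))$ of the numbers $c_e$, one can find π that, with probability at least $1-\rho$, exactly minimizes $\sum_e\omega_e|a_e\cdot\pi-c_e|$ for some weights $\omega_e\in[1-\varepsilon,1+\varepsilon]$.*

**PROOF** Apply Theorem 5 with $b^0=0$, $l_e=-1$ and $u_e=1$. Put $\omega_e=1+\varepsilon$ if $c_e^\pi=0$, and $\omega_e=|x_e|$ otherwise. Then $x_ea_e$ is a subgradient at π of the term of $e$, and these vectors sum to zero. □

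Chen and Dereziński (2021) and Parulekar et al. (2021) use Lewis weights to minimize $F(\pi)=\sum_e|a_e\cdot\pi-c_e|$ within a factor $1+\varepsilon$, from $O(d\varepsilon^{-2}\log(d/(\varepsilon\rho)))$ reads. Corollary 1 gives the factor $(1+\varepsilon)/(1-\varepsilon)$, so it implies this guarantee after rescaling ε. Their argument establishes
$$F(\pi)\le F(\pi')+\varepsilon\sum_e|a_e\cdot(\pi-\pi')|$$
for a minimizer $\pi'$ fixed before sampling. By the subgradient criterion, ε-optimality is the same inequality for all $\pi'$ at once, including points arbitrarily close to the output.

For example, consider three nodes, with arcs $(1,2)$ and $(2,1)$ of cost $C>0$ and an arc $(2,3)$ of cost 1, all with bounds $-1$ and $1$. The potentials $\pi=0$ have value $2C+1$, while the minimum is $2C$, so the ratio tends to 1 as $C$ grows. However, $K_{(2,3)}(0)=\{-1\}$, and every circulation is zero on $(2,3)$. So $\pi=0$ is not β-optimal for any $\beta<1$.

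Hsu et al. (2016) and Teng and Wang (2026) learn prices from samples by uniform convergence over all price vectors. This approach does not give Theorem 3, because suitable potentials realize every sign pattern on the arcs from a node to distinct neighbours.

Areces et al. (2026) avoid uniform convergence. From $r$ samples of Lipschitz convex losses in dimension $d$, their perturbed and regularized estimator has expected Euclidean stationarity residual $O(\sqrt{d/r})$. Their losses are much more general than ours. On a complete graph, however, ε-optimality requires a residual $O(\varepsilon/n)$ at each node after averaging over the arcs. Their bound ensures this only for $r$ of order $n^3/\varepsilon^2$. On the same graph, the SP algorithm samples uniformly and, for $\rho=1/3$, reads $O(n\min\{n,\varepsilon^{-2}\log n\})$ arcs. By Theorem 4, this is optimal for $\varepsilon\le1/256$.
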